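# Perfect Secrecy Without Compression: A Conditional Separation for Efficient Ciphers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Shannon cipher system for individual sequences under maximal leakage, with polynomial-size circuits in place of finite-state machines. We assume that the decisional Diffie–Hellman problem is hard in bilinear groups with short encodings (SXDH), and that $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Compression followed by a one-time pad is then far from optimal. For every $\epsilon>0$ and infinitely many $n$, there is an efficient randomized cipher, error-free and with zero leakage on all $n$-bit plaintexts, that spends at most $n^\epsilon$ key bits on the outputs of a source which no efficient code can shorten by a constant fraction. There is no trusted setup, and the code may depend arbitrarily on the cipher. Under the same assumptions, this source separates Yao entropy from HILL entropy. We also prove an unconditional separation in the number of states, for one specially constructed lossy fidelity criterion.

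## 1 Introduction

Since Shannon [1], the amount of secret key that a message needs has been identified with its compressed length. One compresses first, and then covers each remaining bit by a key bit. This separation is known to be optimal for lossy reconstruction [2] and for causal source coding [3]. It is also optimal for individual sequences, where the entropy is replaced by the Lempel–Ziv (LZ) complexity [4]. This was shown by Ziv for finite-state eavesdroppers [5], and by Merhav for finite-state encrypters [6], [7].

Our starting point is [7], where security is measured by the maximal leakage [8] over all plaintexts. It is proved there that the key rate of a finite-state encrypter is asymptotically at least the LZ complexity of the plaintext minus the leakage rate. Larger classes of machines and lossy reconstruction are proposed for further study. The finite-state model does not charge for computation, and a machine with a few thousand gates may have so many states that the bound is void at any feasible length. This raises the question whether the principle survives when computation is counted: *if an efficient cipher spends little key on certain sequences, can they be compressed efficiently?*

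The obvious candidate for a counterexample, the output of a pseudorandom generator, fails. Because [7] requires security for *all* plaintexts, those that consume little key form a small set, and the cipher itself recognizes this set (Subsection 2.3). A counterexample must therefore be easy to tell apart from every source of high entropy, and yet be incompressible.

Whether such sources exist is an old question, which goes back to Goldberg and Sipser [9] (see also [10]). In the form posed by Barak, Shaltiel and Wigderson [11], it asks whether Yao's computational entropy, defined by compression, can exceed HILL entropy, defined by indistinguishability. Wee [12] separated the two relative to an oracle. Hsiao, Lu and Reyzin [13] separated them given a common reference string that is drawn after the compressor is fixed. We know of no earlier separation from standard assumptions that dispenses with both devices. Moreover, the sources in [12] and [13] do not come with a cipher.

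In this paper we give a negative answer to the question on ciphers, assuming SXDH (with short encodings) and $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Along an infinite set of lengths, the key rate tends to zero while the best efficient compression ratio tends to one (Theorem 1). The assumptions serve only to prove incompressibility; secrecy is perfect and holds against unbounded eavesdroppers. Theorem 2 transfers the result to infinite individual sequences and, under further assumptions, to a cipher given by a single algorithm. Theorem 3 is an unconditional counterpart for finite-state machines, with a particular lossy criterion.

Our plaintext is a rank-one tensor hidden in the exponent of a group, preceded by a short header that certifies its rank. A short key suffices to move the tensor to a uniformly random rank-one tensor, which can be sent in the clear. We then show that a circuit compressing these plaintexts would be a short proof that a given Boolean formula is unsatisfiable.

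Several ingredients are borrowed. Hiding data by a random self-reduction goes back to [14], and hiding the rank of a matrix in the exponent is familiar from [15]. Attaching a proof to a pseudorandom string is the idea of [13]. The argument that turns an attack on a witness-indistinguishable proof into a refutation of a hard formula comes from Kuykendall and Zhandry [16] and Ilango [17].

The paper is organized as follows. Section 2 contains notation, background and the problem formulation. Section 3 states the results, describes the cipher and discusses them. Section 4 contains the remaining proofs, and the appendix proves a known lemma for completeness.

## 2 Notation Conventions, Background, and Problem Formulation

### 2.1 Notation Conventions

Logarithms are to the base 2. An infinite binary sequence is denoted by $\mathbf x$, and its first $n$ bits by $x^n$. For a prime $q$, $\mathbb Z_q$ is the field with $q$ elements and $\mathbb Z_q^*$ is its set of nonzero elements.

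A *tensor* is an array $T(i_1,\dots,i_r)$ over $\mathbb Z_q$. A *line in direction $j$* is a vector obtained by fixing all indices except $i_j$. The tensor $a_1\otimes\cdots\otimes a_r$ has entries $a_1(i_1)\cdots a_r(i_r)$, and $\circ$ denotes the entrywise product. For a nonzero $a\in\mathbb Z_q^\kappa$, we let $N(a)$ be a $(\kappa-1)\times\kappa$ matrix, found by Gaussian elimination, whose rows form a basis of $a^\perp$.

*Efficient* means computable by a family of Boolean circuits of polynomial size. *Private randomness* consists of independent uniform draws from finite sets, such as $\mathbb Z_q^*$, that can be sampled from fair bits in expected polynomial time.

### 2.2 Background

#### 2.2.1 Maximal Leakage

As in [7], the leakage of a cipher $E$ with ciphertext law $P(y|x^n)$ is
$$
\mathcal L(E)=\log\sum_y\max_{x^n\in\{0,1\}^n}P(y|x^n).
$$
It vanishes exactly when the ciphertext has the same distribution for all plaintexts.

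#### 2.2.2 Computational Assumptions

For each value of a parameter $\kappa$, fix groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $q$, where $\kappa\le\log q=O(\kappa)$. Fix also generators $g_1,g_2$ and a nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique encodings, and membership, the group operations and the map are efficient. We write $[a]_i=g_i^a$, entrywise for arrays. Known linear maps can be applied inside the brackets, and a relation $Bt=0$ can be tested from $[B]_2$ and $[t]_1$.

A *DDH distinguisher* is a circuit that, for $i=1$ or $i=2$, tells $([a]_i,[b]_i,[ab]_i)$ from $([a]_i,[b]_i,[c]_i)$, where $a,b,c$ are independent and uniform. Its *advantage* is the difference between its two acceptance probabilities.

**Assumption 1 (SXDH with short encodings).** There are such groups in which elements of $\mathbb G_1$ are encoded by $\ell=(1+o(1))\log q$ bits and, for every $c$ and all large $\kappa$, every DDH distinguisher of size $\kappa^c$ has advantage below $\kappa^{-c}$.

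The usual candidates are pairing-friendly elliptic curves of prime order [18].

**Assumption 2.** $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$.

This holds unless the polynomial hierarchy collapses [19]. The next assumption is used only to replace a family of circuits by a single algorithm.

**Assumption 3.**

1. The groups of Assumption 1 and their circuits can be generated deterministically in time $\kappa^{O(1)}$, and that assumption holds with $\log\kappa$ in place of $c$.
2. Promise-BPP equals promise-P.
3. For every sound, complete and polynomial-time checkable refutation system, there are unsatisfiable formulas $\phi_j$, computable in time $j^{O(1)}$, whose shortest refutations are not polynomially bounded in $j$.

The last item is a form of the conjecture that no optimal proof system exists [20].

#### 2.2.3 Two Known Tools

We write $P\approx Q$ if every circuit of size $S$ that distinguishes $P$ from $Q$ with advantage $\eta$ yields a DDH distinguisher of size $S+\kappa^{O(1)}$ and advantage at least $(\eta-O(2^{-\kappa/2}))\kappa^{-O(1)}$. This relation is preserved by efficient randomized maps and by chains of bounded length.

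The first tool is a non-interactive witness-indistinguishable proof with no setup [21], [22]. Its construction is recalled in the appendix.

**Lemma 1.** There are an efficient randomized prover and an efficient deterministic verifier with the following properties for every circuit $\Phi$ of size $\kappa^{O(1)}$.

1. Given a satisfying input of $\Phi$, the prover always produces an accepted proof.
2. If $\Phi$ is unsatisfiable, no string is accepted.
3. If $P$ and $Q$ are the laws of the proofs made from two satisfying inputs, then $P\approx Q$.

The second tool underlies the Naor–Reingold function [23].

**Lemma 2.** Let $r$ be constant, and let $c_1,\dots,c_r$ be independent uniform vectors of dimensions $\kappa^{O(1)}$. Let $U$ be a uniform tensor of the corresponding shape. Then $[c_1\otimes\cdots\otimes c_r]_i\approx[U]_i$ for $i=1,2$.

*Proof.* Let $u,u'$ be uniform vectors and let $b$ be a uniform scalar. Changing one coordinate at a time gives $([u],[bu])\approx([u],[u'])$. Changing one column at a time then gives the case $r=2$. For larger $r$, replace $c_1\otimes\cdots\otimes c_{r-1}$ by a uniform array, by induction, and apply the case $r=2$. ∎

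### 2.3 Problem Formulation

A *cipher* $E$ for length $n$ first computes a number $K_E(x^n)$. It then forms the ciphertext from $x^n$, the first $K_E(x^n)$ bits of a uniformly random key, and possibly private randomness. The decrypter sees the ciphertext and the key. It must return $x^n$ for every plaintext, key and value of the private randomness. The cipher is efficient if all three computations are.

A *code* is a pair of circuits $(C,D)$, where the output of $C$ has variable length. Its size is the total size of the pair. We put $L_C(x^n)=|C(x^n)|$ if $D(C(x^n))=x^n$, and $L_C(x^n)=\infty$ otherwise. Compression by $C$ followed by a one-time pad consumes $L_C(x^n)$ key bits. Our aim is to compare $K_E$ with $L_C$ when both $E$ and $C$ are efficient.

The counting behind the converse in [7] applies to every cipher. Let $\mathcal A=\{x^n:K_E(x^n)\le k\}$. Unused key bits may be set to zero without affecting decryption, so each ciphertext can arise from at most $2^k$ members of $\mathcal A$. Hence
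$$
|\mathcal A|=\sum_y\sum_{x^n\in\mathcal A}P(y|x^n)\le 2^{k+\mathcal L(E)}.\tag{1}
$$
If $E$ is efficient, then so is the test of membership in $\mathcal A$.

## 3 Main Results

Our main result is the following.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<\epsilon<1$. There are an infinite set $\mathcal N$ of lengths and, for $n\in\mathcal N$, an efficient cipher $E$ with private randomness and an efficiently samplable $X\in\{0,1\}^n$, such that:

(a) $\mathcal L(E)=0$, and $K_E(x^n)\le n+1$ for every $x^n$.

(b) $K_E(x^n)\le n^\epsilon$ for every $x^n$ in the support of $X$.

(c) Let $X_1,X_2,\dots$ be independent copies of $X$. For all $c,\delta>0$, all large $n\in\mathcal N$, all $1\le J\le n^c$, and every code of size at most $n^c$,
$$
\Pr\{L_C(X_1\cdots X_J)\le(1-\delta)Jn\}\le n^{-c}.
$$

There is also an efficient cipher without private randomness that satisfies (b) and leaks at most 2 bits.

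Part (c) extends to randomized codes, by fixing their randomness. It is proved in Section 4. Here we construct the source and the ciphers, and prove the other assertions.

**The plaintexts.** Fix a constant $r$, a large $\kappa\ge r$, and a Boolean formula $\psi$ of length at most $\kappa$. A plaintext is read as a *header* of $h$ bits followed by a *body* of $\kappa^r\ell$ bits, so that $n=h+\kappa^r\ell$. We call it *admissible* if it passes three efficient tests.

1. The header encodes $[B_1]_2,\dots,[B_r]_2$, where each $B_j$ is a $(\kappa-1)\times\kappa$ matrix, and an accepted proof of the statement
$$
\text{“every }B_j\text{ has rank }\kappa-1\text{, or }\psi\text{ is satisfiable.”}\tag{2}
$$
2. The body encodes $[T]_1$, where $T$ is a $\kappa\times\cdots\times\kappa$ tensor of order $r$ with no zero entry.
3. For each $j$, every line $t$ of $T$ in direction $j$ satisfies $B_jt=0$.

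To apply Lemma 1, we express (2) by a circuit whose inputs are candidate matrices and a truth assignment. The circuit accepts if the matrices match the header and have rank $\kappa-1$, or if the assignment satisfies $\psi$.

With padding, the header fits in $h=\kappa^{c_0}$ bits, where the integer $c_0\ge3$ does not depend on $r$. We choose $r\ge(c_0+1)/\epsilon$. For large $\kappa$,
$$
1+h+2r\kappa\ell\le n^\epsilon.\tag{3}
$$

The source $X_\psi$ is sampled as follows. For each $j$, independently draw a uniform $a_j\in(\mathbb Z_q^*)^\kappa$ and a uniform invertible matrix $M_j$ of order $\kappa-1$. Set
$$
B_j=M_jN(a_j),\qquad T=a_1\otimes\cdots\otimes a_r,
$$
and prove (2) using the matrices $B_j$ as the witness. The result is always admissible.

**The cipher.** Let $\psi$ be *unsatisfiable*, and consider any admissible plaintext, whether or not the source can produce it. By Lemma 1, each $\ker B_j$ is one-dimensional. By the third test, $T$ belongs to $\ker B_1\otimes\cdots\otimes\ker B_r$. Together with the second test, this gives
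$$
T=a_1\otimes\cdots\otimes a_r\quad\text{for some }a_1,\dots,a_r\in(\mathbb Z_q^*)^\kappa.\tag{4}
$$

The encrypter does not need to know these vectors. It privately draws uniform $w_1,\dots,w_r\in(\mathbb Z_q^*)^\kappa$ and forms $W=w_1\otimes\cdots\otimes w_r$. It sends three fields $(y_0,y_1,y_2)$, where $y_0$ is the indicator of admissibility, XORed with one key bit.

- If the plaintext is admissible, the header and $w_1,\dots,w_r$ are XORed with $h+r\kappa\ell$ key bits. The result is extended to $n$ bits by private random bits, as in [3], and sent as $y_1$. The last field is $y_2=[W\circ T]_1$, obtained by raising each element of the body to the corresponding entry of $W$.
- Otherwise, $y_1$ is the plaintext XORed with $n$ key bits, and $y_2=[W]_1$.

The decrypter first recovers the indicator. In the admissible case it then recovers the header and $W$, and undoes the exponentiations. In the other case it removes the pad from $y_1$.

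In both cases, $(y_0,y_1)$ is uniform and independent of $(w_1,\dots,w_r)$. By (4),
$$
W\circ T=(w_1\circ a_1)\otimes\cdots\otimes(w_r\circ a_r),
$$
which has the same law as $W$. Thus the law of the ciphertext does not depend on the plaintext. With (3), this proves (a) and (b) for $X=X_\psi$, for every unsatisfiable $\psi$. The formula is chosen in Section 4.

To dispense with private randomness, send the indicator in the clear, and use a one-time pad for inadmissible plaintexts. For an admissible plaintext, derive each entry of each $w_j$ from $2\ell$ key bits, by reducing modulo $q-1$ and adding one. Then send the header under a one-time pad, followed by $[W\circ T]_1$. Each value of an entry has at most $1+2^{-\ell}$ times its uniform probability. Therefore
$$
2^{\mathcal L}\le1+(1+2^{-\ell})^{r\kappa}\le4,
$$
and (b) again follows from (3).

The next theorem is the version for infinite individual sequences.

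**Theorem 2.** Under Assumptions 1 and 2, there is an efficient cipher $E$ with private randomness and zero leakage, defined for all lengths, with the following property. For every countable collection of efficient code families, which may depend on $E$, there is an infinite binary sequence $\mathbf x$ such that
$$
\lim_{n\to\infty}\frac{K_E(x^n)}{n}=0
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{L_C(x^n)}{n}\ge1
$$
for every family $C$ in the collection. If Assumption 2 is replaced by Assumption 3, the same holds with $E$ given by a single polynomial-time algorithm with private randomness.

The collection may, for example, consist of all deterministic polynomial-time compression schemes, including LZ78.

For lossy reconstruction we obtain a separation with no assumptions, and in terms of the number of states. Let each plaintext block consist of a table of $m$ bits, followed by $m^2$ switch bits. The switches visit the pairs of cells $(1,2),\dots,(m-1,m)$ cyclically, and a switch equal to 1 exchanges the contents of its pair. A reconstruction of the block is a pair $(j,b)$. It is *correct* if cell $j$ finally contains $b$.

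**Theorem 3.** For this fidelity criterion and all large $m$, there is an encrypter with private randomness and at most $4m^3$ states that has zero leakage, consumes one key bit per block, and always allows correct reconstruction. In contrast, consider an encoder with at most $2^{m^{1/4}}$ states whose output on $t$ blocks always allows an unrestricted decoder to reconstruct every block correctly. On some input, this encoder emits at least $t(\frac12\log m-2)-1$ bits.

*Discussion.*

**1.** Some assumption is unavoidable in Theorem 1. Fix one possible ciphertext $y$ of a cipher with zero leakage. Every $x^n$ has a key of length $K_E(x^n)$ that decrypts $y$ to $x^n$. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, a shortest such key can be found efficiently and used as a codeword. We do not claim that our particular assumptions are necessary.

**2.** Theorem 1 does not contradict [7]. Buffering each block and applying our second cipher gives a finite-state encrypter in the sense of [7], built from $n^{O(1)}$ gates. The converse there implies that the LZ complexity of $X_1X_2\cdots$ is eventually small. Part (c) shows that, with high probability, neither LZ78 nor any other efficient code saves a constant fraction within polynomially many blocks. The cipher obtains its saving on the first block.

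**3.** Part (c) says that the Yao entropy of $X$ is $(1-o(1))n$. By (1), the efficient test $K_E(x^n)\le n^\epsilon$ accepts at most $2^{n^\epsilon}$ strings, and it always accepts $X$. It therefore distinguishes $X$, with advantage at least $1/2$, from every source of min-entropy at least $n^\epsilon+1$. So the HILL entropy of $X$ is at most $n^\epsilon+1$. Under Assumptions 1 and 2, the two notions are thus separated for infinitely many lengths, with no oracle or reference string.

Under Assumptions 1 and 3, Subsection 4.2 gives a corresponding answer to the question of [9]. The admissible plaintexts then form a language in P, with at most $2^{n^\epsilon}$ strings of length $n$, that no efficient code shortens by a constant fraction at all large lengths.

**4.** Our plaintexts, and the criterion of Theorem 3, were designed for the separation. The formula $\psi$ is shown to exist but is not exhibited. It remains open whether one-way functions alone imply a lossless separation.

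## 4 Proofs

### 4.1 Proof of Theorem 1(c)

Put
$$
n'=\lfloor(\kappa-1)^r\log q\rfloor-\kappa.
$$
By (3) and the short encodings, $n'/n\to1$.

An *$S$-attack* on $\psi$ is an integer $1\le J\le S$ together with a code of size at most $S$ for strings of length $Jn$. Its *success probability* is the probability that $L_C\le Jn'$ on $J$ independent copies of $X_\psi$. Let $S(\kappa,\psi)$ be the least integer $S$ for which some $S$-attack has success probability at least $1/S$. This is finite, since a code can store one sample.

The cipher needs an unsatisfiable formula, but we first bound attacks on satisfiable ones.

**Lemma 3.** There is a constant $c_1$, depending on $r$, such that the following holds for all large $\kappa$ and all $S\le\kappa^{\log\log\kappa}$. If $\psi$ is satisfiable and has an $S$-attack with success probability at least $1/(2S)$, then some DDH distinguisher of size $(S\kappa)^{c_1}$ has advantage at least $(S\kappa)^{-c_1}$.

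*Proof.* Fix a satisfying assignment, which may be wired into all the reductions below. We change $X_\psi$ in five steps, each of which preserves the relation $\approx$.

*Step 1.* Prove (2) from the assignment instead of the matrices. This is justified by Lemma 1, applied conditionally on all the $a_j$ and $M_j$. From now on, the proof is generated from $[B_1]_2,\dots,[B_r]_2$ and the assignment alone, whatever the ranks of the matrices.

*Step 2.* Let $a_j$ be uniform among all nonzero vectors, and let $M_j$ be uniform among all square matrices. This changes the law by $O(r\kappa/q)$ in total variation.

*Step 3.* Replace each $M_j$ by $\gamma_jd_j^{\mathsf T}$, where $\gamma_j,d_j\in\mathbb Z_q^{\kappa-1}$ are independent and uniform. The entire plaintext can be generated from the vectors $a_j$ and the arrays $[M_j]_2$, so Lemma 2 in $\mathbb G_2$ justifies this step. We now have
$$
B_j=\gamma_jb_j^{\mathsf T},\qquad b_j=N(a_j)^{\mathsf T}d_j,
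$$
and $b_j$ is uniform in $a_j^\perp$.

*Step 4.* Reverse the order of sampling. Draw $b_j$ uniformly among nonzero vectors, and put $a_j=N(b_j)^{\mathsf T}c_j$ with $c_j$ uniform in $\mathbb Z_q^{\kappa-1}$. Both the old and the new law of $(a_j,b_j)$ are within $q^{1-\kappa}$ of the uniform law on orthogonal pairs of nonzero vectors. The tensor is now
$$
T=\Lambda(c_1\otimes\cdots\otimes c_r),\qquad
\Lambda=N(b_1)^{\mathsf T}\otimes\cdots\otimes N(b_r)^{\mathsf T}.
$$
The header and $\Lambda$ are independent of the vectors $c_j$.

*Step 5.* Replace $c_1\otimes\cdots\otimes c_r$ by a uniform tensor $U$. A reduction that chooses the $b_j$ and $\gamma_j$ can generate the header and apply $\Lambda$ inside the brackets. So Lemma 2 in $\mathbb G_1$ justifies this step.

Call the resulting source $\tilde X$. The map $\Lambda$ is injective, so given the $b_j$, the body is uniform on a set of size $q^{(\kappa-1)^r}$. Each value of $\tilde X$ therefore has probability at most $2^{-n'-\kappa}$. Fewer than $2^{Jn'+1}$ strings satisfy $L_C\le Jn'$. Hence the attack succeeds on $J$ copies of $\tilde X$ with probability at most $2^{1-\kappa}$.

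Testing for success thus distinguishes $J$ copies of $X_\psi$ from $J$ copies of $\tilde X$ with advantage at least $1/(4S)$. Replace the copies one at a time, and fix the values of all but one. This gives a circuit of size $(S\kappa)^{O(1)}$ that distinguishes $X_\psi$ from $\tilde X$ with advantage at least $1/(4S^2)$. Since $S^22^{-\kappa/2}\to0$ and $X_\psi\approx\tilde X$, the lemma follows. ∎

By Lemma 3, a small successful attack is a certificate that $\psi$ is unsatisfiable. Assumption 2 implies that some unsatisfiable formulas have no such certificate. From now on we restrict $\kappa$ to the large members of $\mathcal K=\{2^{2^i}:i\ge1\}$. Let $\psi_\kappa$ maximize $S(\kappa,\psi)$ among unsatisfiable formulas of length at most $\kappa$.

**Lemma 4.** Under Assumptions 1 and 2, $S(\kappa,\psi_\kappa)$ is not polynomially bounded on $\mathcal K$.

*Proof.* Suppose that it is at most $S=\kappa^c$ for all large $\kappa\in\mathcal K$. Then every unsatisfiable formula of length at most $\kappa$ has an $S$-attack with success probability at least $1/S$. By Lemma 3 and Assumption 1, every $S$-attack on a satisfiable formula has success probability below $1/(2S)$.

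The sampler of $X_\psi$ is one efficient circuit. Its inputs are $\psi$ and a seed whose law does not depend on $\psi$. There are at most $2^{\kappa^{O(1)}}$ pairs of a formula and an $S$-attack. By Hoeffding's inequality and the union bound, there is a single list of $\kappa^{O(1)}$ $S$-tuples of seeds on which, for every such pair, the empirical success frequency is within $1/(5S)$ of the success probability.

Give this list and the group circuits to a nondeterministic machine as advice. On input $\psi$, it takes the least $\kappa\in\mathcal K$ with $\kappa\ge|\psi|$, so that $\kappa\le|\psi|^2$ for long inputs. It guesses an $S$-attack, and accepts if the empirical success frequency is at least $3/(4S)$. Apart from finitely many inputs, it accepts exactly the unsatisfiable formulas. Thus $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, contrary to Assumption 2. ∎

Choose an infinite $\mathcal K'\subseteq\mathcal K$ along which
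$$
\frac{\log S(\kappa,\psi_\kappa)}{\log\kappa}\to\infty.\tag{5}
$$
Let $\mathcal N$ be the corresponding set of lengths, and use $\psi_\kappa$ in both the source and the cipher. For large $n$ we have $(1-\delta)n\le n'$. A code violating (c) would therefore give $S(\kappa,\psi_\kappa)\le\lceil n^c\rceil=\kappa^{O(1)}$. By (5), this happens for only finitely many $n\in\mathcal N$. This completes the proof of Theorem 1. ∎

### 4.2 Proof of Theorem 2

Take $\epsilon=1/2$. Parts (a) and (b) of Theorem 1 hold for every large $\kappa\in\mathcal K$, and part (c) holds along $\mathcal K'$. Let $n_i$ be the block length for $\kappa=2^{2^i}$, so that $n_{i+1}=n_i^{2+o(1)}$.

Generate $\mathbf x$ in stages, starting from a sufficiently large index. Stage $i$ consists of $n_i^4$ independent samples of the source of length $n_i$.

The cipher cuts any plaintext according to this fixed schedule. It encrypts each complete block as in Section 3, with fresh key bits and fresh private randomness. It applies a one-time pad to the final incomplete block. This cipher is efficient and has zero leakage.

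On $\mathbf x$, the complete blocks of stage $i$ have key rate at most $n_i^{-1/2}$. If $x^n$ ends in stage $i+1$, then $n\ge n_i^5$, so the incomplete block has length at most $n_{i+1}=o(n)$. Hence $K_E(x^n)/n\to0$.

Now fix an efficient code family and a rational $\delta>0$. Consider a stage $i$ whose parameter lies in $\mathcal K'$. It ends at time $N_i=(1+o(1))n_i^5$. Condition on the earlier stages, and wire them into the code. Theorem 1(c), with $J=n_i^4$, gives for large $i$
$$
\Pr\{L_C(x^{N_i})\le(1-2\delta)N_i\}\le1/n_i.
$$
By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. There are countably many code families and values of $\delta$, so almost every $\mathbf x$ has the asserted properties.

It remains to treat Assumption 3. It suffices to find unsatisfiable formulas $\psi_\kappa$, computable in polynomial time, that satisfy the conclusion of Lemma 4. The rest of the proof is then unchanged.

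Define a refutation system as follows. A refutation of $\phi$ is either its all-zero truth table, or a tuple consisting of:

- integers $\kappa\ge\kappa_0$ and $S\le\kappa^{\log\log\kappa}$, written in unary;
- a disjunction $\psi$ of length at most $\kappa$, one of whose terms is $\phi$;
- an $S$-attack on $\psi$.

The checker must accept the tuple if the success probability is at least $1/S$, and reject it if the probability is at most $1/(2S)$. Sampling solves this promise problem, so by Assumption 3(2) there is a deterministic polynomial-time checker. Lemma 3 and Assumption 3(1) show that the system is sound for a sufficiently large constant $\kappa_0$. The truth tables make it complete.

Let $\phi_j$ be the formulas given by Assumption 3(3) for this system. Put
$$
\psi_\kappa=\bigvee_{j\le\kappa^{1/b}}\phi_j,
$$
with a constant $b$ so large that $|\psi_\kappa|\le\kappa$ for large $\kappa$. These formulas are unsatisfiable and computable in polynomial time.

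For each large $j$, some $\kappa\in\mathcal K$ lies between $j^b$ and $j^{2b}$. If $S(\kappa,\psi_\kappa)$ were polynomially bounded on $\mathcal K$, an attack on $\psi_\kappa$ would give a refutation of $\phi_j$ of size $j^{O(1)}$. This contradicts the choice of the $\phi_j$. ∎

### 4.3 Proof of Theorem 3

The encrypter privately chooses a uniform cell, stores its bit, and follows that bit through the exchanges. It sends the final position in the clear, and the stored bit XORed with one key bit. The final position is uniform for every plaintext, so the leakage is zero. A clock, a position and a bit require at most $2m(m+m^2)\le4m^3$ states.

For the lower bound, we may assume that the encoder never emits more than $t\log m$ bits. Draw the blocks $X_1,\dots,X_t$ independently. Each has a uniform table and, independently, switches that realize a uniform permutation $\pi_i$. Every permutation can be realized, as in bubble sort.

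Let $\Omega_i$ consist of the earlier blocks, the string emitted while the $i$th table is read, and the state just after that table. Let $F_i$ be the set of cells whose initial contents are determined by $\Omega_i$. Then $\mathbb E|F_i|$ is at most the mutual information between the table and $\Omega_i$.

The earlier blocks are independent of the table, and a binary string of mean length $\mu$ has entropy at most $2\mu+1$. Consequently,
$$
\frac1t\sum_{i=1}^t\mathbb E|F_i|\le m^{1/4}+2\log m+1\le2m^{1/4}.\tag{6}
$$

Let $Y$ be the whole output, and let $Z_i$ be the cell that the decoder names for block $i$. Replacing the $i$th table by any other table consistent with $\Omega_i$ leaves $Y$ unchanged. Correctness therefore forces $Z_i\in\pi_i(F_i)$, and so
$$
H(Z_i|X_1,\dots,X_i)\le\log\mathbb E|F_i|.
$$
Since $\pi_i$ is uniform and independent of $\Omega_i$, for every cell $j$ we also have
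$$
\Pr\{Z_i=j\mid X_1,\dots,X_{i-1}\}\le\frac1m\,\mathbb E\big[|F_i|\;\big|\;X_1,\dots,X_{i-1}\big].
$$
This gives $H(Z_i|X_1,\dots,X_{i-1})\ge\log m-\log\mathbb E|F_i|$. By the chain rule, Jensen's inequality and (6),
$$
H(Y)\ge\sum_{i=1}^tI(X_i;Z_i|X_1,\dots,X_{i-1})
\ge t\big[\log m-2\log(2m^{1/4})\big]
=t\big(\tfrac12\log m-2\big).
$$
The entropy of $Y$ exceeds its maximal length by at most one bit, which proves the theorem. ∎

## Appendix – Proof of Lemma 1

The construction combines the proofs of Groth and Sahai [22] with the correlated reference strings of Groth, Ostrovsky and Sahai [21].

Write $\Phi$ with NAND gates. Introduce column vectors $z,z'$ over $\mathbb Z_q$, with one coordinate for each wire and an extra coordinate $z_0=z_0'=1$. Impose the following equations:

- $z_i=z_i'$ and $z_iz_i'=z_i$ for each wire $i$;
- $z_k=1-z_iz_j'$ for each gate with inputs $i,j$ and output $k$;
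- $z_i=1$ for the output wire.

Using $z_0$ and $z_0'$, each equation can be written as $z^{\mathsf T}\Gamma z'=0$ for a known matrix $\Gamma$. The solutions correspond to the satisfying inputs of $\Phi$.

*The prover.* It draws uniform $\tau,\tau'\in\mathbb Z_q$ and $u_0,u_0'\in\mathbb Z_q^2$, and publishes $[\tau]_1,[u_0]_1,[\tau']_2,[u_0']_2$. These define
$$
v=(1,\tau)^{\mathsf T},\quad v'=(1,\tau')^{\mathsf T},\quad u_1=u_0+(0,1)^{\mathsf T},\quad u_1'=u_0'+(0,1)^{\mathsf T}.
$$
For each of the four pairs $(u,u')\in\{u_0,u_1\}\times\{u_0',u_1'\}$, it draws fresh vectors $\rho,\rho'$, uniform subject to $\rho_0=\rho_0'=0$. It publishes $[A]_1$ and $[A']_2$, where
$$
A=zu^{\mathsf T}+\rho v^{\mathsf T},\qquad A'=z'u'^{\mathsf T}+\rho'v'^{\mathsf T}.
$$
For each equation $\Gamma$ it draws a fresh uniform $\mu$, and publishes $[\theta]_1$ and $[\pi]_2$, where
$$
\theta=(z^{\mathsf T}\Gamma\rho')u+\mu v,\qquad \pi^{\mathsf T}=\rho^{\mathsf T}\Gamma A'-\mu v'^{\mathsf T}.
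$$
These computations use $u,v,u',v'$ only through their bracketed forms.

*The verifier.* For each pair, it checks that row 0 of $A$ is $u^{\mathsf T}$ and that row 0 of $A'$ is $u'^{\mathsf T}$. Using the bilinear map, it also checks for each $\Gamma$ that
$$
A^{\mathsf T}\Gamma A'=\theta v'^{\mathsf T}+v\pi^{\mathsf T}.\tag{A.1}
$$
Expanding the left side shows that honest proofs pass.

*Soundness.* Since $(0,1)^{\mathsf T}$ is not a multiple of $v$, some $u\in\{u_0,u_1\}$ is linearly independent of $v$. Choose $w$ with $w^{\mathsf T}u=1$ and $w^{\mathsf T}v=0$. Choose $u'$ and $w'$ in the same way. For this pair, put $z=Aw$ and $z'=A'w'$. Then $z_0=z_0'=1$. Multiplying (A.1) by $w^{\mathsf T}$ on the left and by $w'$ on the right gives $z^{\mathsf T}\Gamma z'=0$. Hence $\Phi$ is satisfiable.

*Indistinguishability.* We change the witness in one pair $(u,u')$ at a time. The vector $u$ is uniform, and the other member of $\{u_0,u_1\}$ is a known shift of it; the same holds for $u'$. One DDH step in each group therefore replaces $u$ and $u'$ by uniform multiples of $v$ and $v'$.

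After this replacement, all rows of $A$ and $A'$ other than row 0 are independent uniform multiples of $v^{\mathsf T}$ and $v'^{\mathsf T}$, respectively. Each $\theta$ is an independent uniform multiple of $v$, and $\pi$ is determined by (A.1). Thus this part of the proof has the same law for both witnesses. We change the witness and undo the two replacements. The four pairs take sixteen DDH steps in total. ∎
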